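# ON THE CONVERGENCE DOMAIN OF THE GEMAN–YANG ALGORITHM WITH PRIMAL AND DUAL RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the convergence domain of the Geman and Yang (GY) half-quadratic algorithm by relaxing its dual variables, with a factor $\tau$, as well as its primal variables, with a factor $\theta$. For a convex potential with Lipschitz derivative and a criterion that has a minimizer, we prove global convergence for every $(\theta,\tau)\in(0,2)^2$ under an explicit bound on the scale factor. The theorem of Allain, Idier and Goussard is recovered at $\tau=1$. Over this class of problems, the bound is exact when $(1-\theta)(1-\tau)\le(\sqrt3-1)/2$, and it is within a factor $25/24$ of the exact one otherwise. On ill-conditioned $C^2$ problems, the best asymptotic speed is multiplied by a factor that tends to 8.

## 1. INTRODUCTION

Edge-preserving restoration, tomographic reconstruction and robust regression all require minimizing over $\mathbb R^N$ a criterion

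$$J(x)=\langle M_0x,x\rangle-2\langle m_0,x\rangle+\lambda\sum_{c=1}^M\phi(\langle d_c,x\rangle-w_c),\tag{1}$$

where $M_0$ is symmetric positive semidefinite and $\lambda>0$. The GY half-quadratic (HQ) algorithm [1, 2] alternates an explicit update of dual variables with the solution of a linear system whose matrix never changes. It depends on a scale factor $\alpha$ and on a primal relaxation factor $\theta$.

Suppose that $J$ is $C^1$, strictly convex and coercive, and that $\frac L2(\cdot)^2-\phi$ is convex. Allain, Idier and Goussard [3, Th. 1] proved global convergence for

$$0<\theta<2,\qquad 0<\alpha\theta L<2,\tag{2}$$

where $1/L$ is their $\widehat\alpha$. Later studies give rates and weaker assumptions on $J$ [4, 5, 6]. To our knowledge, none covers over-relaxation of the dual variables.

Here the dual update receives its own factor $\tau$, at negligible cost. Put $\beta=(1-\theta)(1-\tau)$, $\beta_1=(\sqrt{13}-3)/2\approx0.303$, $\beta_2=(\sqrt3-1)/2\approx0.366$, and

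$$\Gamma(\beta)=\begin{cases}2(1+\beta),&-1<\beta\le\beta_1,\\[1mm] 3(1+\beta+\beta^2)/(1+2\beta),&\beta_1<\beta\le\beta_2,\\[1mm] (1-\beta)\big(\sqrt{1+\beta}+\sqrt{2\beta}\big)^2,&\beta_2<\beta<1.\end{cases}\tag{3}$$

For convex $\phi$ with $L$-Lipschitz derivative, and provided that $J$ has a minimizer, Theorem 1 replaces (2) by

$$(\theta,\tau)\in(0,2)^2,\qquad 0<\alpha\theta\tau L<\Gamma(\beta).$$

Theorem 2 shows that this bound is exact for $\beta\le\beta_2$ and along a sequence $\beta\to1$. For the other values of $\beta$ we determine the exact bound only up to a factor $25/24$.

The relaxed algorithm is a preconditioned heavy-ball method [7], and the closest earlier work concerns that method. A first global convergence region was given in [8]. Cycles were constructed in [9], and in one dimension in [10]. The region left between Lyapunov certificates and cycles [11] was analyzed for strongly convex functions in [12, 13], where the threshold $\beta_1$ appears. We claim no novelty for $\Gamma$ as a heavy-ball threshold when $M_0=0$.

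Those works describe the objective by one interval of curvatures, which is not enough here. In the metric of the GY matrix, $J$ has curvature $1$ along every direction orthogonal to all the $d_c$, such as constant images when the $d_c$ are differences. Because of the cycles, no theorem valid for all smooth convex functions then applies when $\theta\tau\ge3$, whatever $\alpha$ is.

Our main tool (Proposition 1) separates the two terms of $J$. The quadratic term may use the whole linear stability range, even though it does not commute with the Hessian of the penalty. For $\beta>\beta_2$, and over general convex penalties, this spectral criterion cannot be enlarged at any point (Proposition 2).

## 2. PRIMAL FORM OF THE RELAXED ALGORITHM

Let $D=[d_1|\cdots|d_M]$ and $w=(w_c)$, and set

$$Q=2M_0,\qquad R=\lambda DD^t,\qquad B=Q+R/\alpha .$$

As in [3], $B$ is assumed invertible. From any pair $(x^{(0)},l^{(-1)})$, with $\phi'$ acting componentwise, the algorithm computes

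$$\begin{aligned}\bar l^{(n)}&=D^tx^{(n)}-w-\alpha\phi'(D^tx^{(n)}-w), & l^{(n)}&=(1-\tau)l^{(n-1)}+\tau\bar l^{(n)},\\ \bar x^{(n+1)}&=B^{-1}\big(2m_0+\tfrac\lambda\alpha D(l^{(n)}+w)\big), & x^{(n+1)}&=(1-\theta)x^{(n)}+\theta\bar x^{(n+1)}.\end{aligned}\tag{4}$$

The usual GY algorithm is the case $\tau=1$. We write throughout

$$\gamma=\theta\tau,\qquad\kappa=\alpha\theta\tau L,\qquad \epsilon=1-\beta,\qquad E=2(1+\beta).$$

For $n\ge1$, (4) gives $\bar x^{(n+1)}=(1-\tau)\bar x^{(n)}+\tau\big(x^{(n)}-B^{-1}\nabla J(x^{(n)})\big)$. Since $\theta\bar x^{(n)}=x^{(n)}-(1-\theta)x^{(n-1)}$, we obtain

$$x^{(n+1)}=x^{(n)}+\beta\big(x^{(n)}-x^{(n-1)}\big)-\gamma B^{-1}\nabla J(x^{(n)}).\tag{5}$$

For linear systems, this link between two-block over-relaxation and two-step methods is classical [14].

## 3. SUFFICIENT CONDITIONS FOR GLOBAL CONVERGENCE

In this section, (5) is studied for any $|\beta|<1$, $\gamma>0$ and $B\succ0$. For $0\le a<E$, define

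$$\Sigma(a)=\begin{cases}\Gamma(\beta)(1-a/E),&\beta\le\beta_2,\\ E-a-\zeta(a)^2,&\beta>\beta_2,\end{cases}\qquad \zeta(a)=\big(\sqrt{\beta(E-a)}-\epsilon\big)_+ .\tag{6}$$

In both cases $\Sigma(0)=\Gamma(\beta)$. When $\beta>\beta_2$, the ratio $\zeta(a)^2/(E-a)$ is nonincreasing. Hence, for every $\beta$,

$$\Sigma(a)\ge\Gamma(\beta)(1-a/E)>0.\tag{7}$$

### 3.1. A polynomial inequality

For a frequency $\omega$, put $z=e^{i\omega}$, $t=\omega/2$, $u=1+\cos\omega$ and $p=z-1-\beta+\beta/z$. Then $\operatorname{Re}p=(1+\beta)u-E$ and $\operatorname{Im}p=\epsilon\sin\omega$. Define

$$\begin{aligned}\Delta(a,b,u)&=|p+a|^2+b(\operatorname{Re}p+a+\epsilon u)\\&=(E-a-2u)(E-a-b-2\beta u)+2\epsilon^2u,\end{aligned}\tag{8}$$

and, for $b>0$ and $k\in\mathbb Z$,

$$\begin{aligned}q_k(a,b,\omega)&=(1-\cos k\omega)\big(\operatorname{Re}p+a+|p+a|^2/b\big)-\operatorname{Im}p\,\sin k\omega\\&=\tfrac2b\,\Delta\sin^2kt-4\epsilon\cos t\,\sin kt\,\sin(k+1)t .\end{aligned}\tag{9}$$

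In particular, for $h\ge0$,

$$q_{-1}+hq_2=\frac{2\sin^2t}{b}\,\Psi,\qquad \Psi=(1+2hu)\Delta-2h\epsilon\, b\,u(2u-1).\tag{10}$$

**Lemma 1.** *There is $h\in[0,1/2)$, depending only on $\beta$, such that $\Psi>0$ for all $a\in[0,E)$, $b\in(0,\Sigma(a))$ and $u\in[0,2]$.*

*Proof.* The function $\Psi$ is affine in $b$. At $b=0$ it equals $(1+2hu)|p+a|^2$, which is positive unless $(a,u)=(0,2)$. At that point $\Psi=2\epsilon b(1-2h)$, which is positive for $b>0$. It therefore suffices to prove $\Psi\ge0$ at $b=\Sigma(a)$. Write $s=1-a/E$.

*Case $\beta\le0$.* Take $h=0$. With $b=Es$,

$$\Delta=2u(2\beta u-\beta Es+\epsilon^2)\ge2u(1+\beta)^2\ge0.$$

*Case $0<\beta\le\beta_1$.* Take $h=1/5$. The same expression of $\Delta$ shows that $\Psi$ is affine in $s$ and nonnegative at $s=0$. At $s=1$,

$$\Psi=\tfrac{2u}5\big[\beta(2u-1)^2+(1-3\beta-\beta^2)(7-2u)\big]\ge0 .$$

*Case $\beta_1<\beta\le\beta_2$.* Here $b=\Gamma s$. Let $\nu=E(E-\Gamma)/\beta$. The identities

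$$E-\Gamma=\frac{\beta^2+3\beta-1}{1+2\beta},\qquad 1-\nu=\frac{(\beta+2)(1-2\beta-2\beta^2)}{\beta(1+2\beta)}$$

give $0<\nu\le1$. Define $h$ by $\beta(1-\nu)(1+h)=h\epsilon\Gamma$. Since $\Gamma>5/2$ and $\beta<2/5$, we have $\epsilon\Gamma>3\beta$, so $0\le h<1/2$.

At $s=1$, $\Delta=\beta(2u-1)(2u-\nu)$, and therefore

$$\Psi|_{s=1}=\beta(2u-1)^2(2hu+\nu)\ge\beta\nu(1+2hu)(2u-1)^2 .$$

Also $\Psi|_{s=0}\ge4\beta\nu(1+2hu)u^2$. As $\Psi$ is quadratic in $s$ with leading coefficient $\beta\nu(1+2hu)$,

$$\begin{aligned}\Psi&\ge\beta\nu(1+2hu)\big[s(2u-1)^2+4(1-s)u^2-s(1-s)\big]\\&=\beta\nu(1+2hu)(2u-s)^2\ge0 .\end{aligned}$$

*Case $\beta>\beta_2$.* Take $h=0$ and put $u^*(a)=\zeta(a)\sqrt{(E-a)/(4\beta)}$. Then

$$\Delta(a,\Sigma(a),u)=4\beta\big(u-u^*(a)\big)^2+2u\big(\epsilon^2-\beta(E-a)\big)_+\ge0.\tag{11}$$

This completes the proof. ∎

### 3.2. Global convergence for a quadratic plus a convex function

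**Proposition 1.** *Let $J$ be a differentiable function that has a minimizer. Let $Q,P\succeq0$ be such that $J-\frac12\langle Q\cdot,\cdot\rangle$ and $\frac12\langle(Q+P)\cdot,\cdot\rangle-J$ are convex. Put $A=\gamma B^{-1/2}QB^{-1/2}$ and $S=\gamma B^{-1/2}PB^{-1/2}$. If*

$$A\prec EI\qquad\text{and}\qquad S\prec\Sigma(A),\tag{12}$$

*then every sequence satisfying (5) converges to a minimizer, and $J(x^{(n)})-\min J=o(1/n)$.*

The proof combines convexity inequalities at two time lags, in the manner of Zames–Falb multipliers [15, 16]. The point of Lemma 1 is that one combination works for all the eigenvalues of $A$ at once.

*Proof.* Increasing $S$ preserves the convexity assumptions, so we may take $S=\varkappa\Sigma(A)$ with $0<\varkappa<1$. Fix a minimizer $x^*$. Put $y=B^{1/2}(x-x^*)$ and $f(y)=\gamma(J(x)-J(x^*))$, and choose orthonormal coordinates in which $A=\operatorname{diag}(a_i)$ and $S=\operatorname{diag}(b_i)$.

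Then $f=\frac12\|\cdot\|_A^2+F$, where $F$ and $\frac12\|\cdot\|_S^2-F$ are convex, $F(0)=0$ and $\nabla F(0)=0$. Write $f_n=f(y_n)$, $G_n=\nabla f(y_n)$, $\delta_n=y_n-y_{n-1}$ and $\mathcal E_n=f_n+\|\delta_n\|^2$. Recursion (5) becomes

$$G_n=\beta\delta_n-\delta_{n+1}\qquad(n\ge1).$$

Below, $c_0>0$ and $C$ denote constants that depend only on $(\beta,A,S)$. Since $f\ge0$ has a Lipschitz gradient, $\|G_n\|^2\le Cf_n$. Hence $\mathcal E_{n+1}\le C\mathcal E_n$.

*Step 1: a dissipation inequality.* Apply the standard inequality for smooth convex functions [17, Th. 2.1.5] to $F$, in the metric $S$, and add the quadratic term. With $\delta=y_{n+k}-y_n$, this gives

$$f_{n+k}-f_n\ge\langle G_n,\delta\rangle+\tfrac12\|\delta\|_A^2+\tfrac12\|G_{n+k}-G_n-A\delta\|^2_{S^{-1}} .\tag{13}$$

Add (13) for $k=-1$ to $h$ times (13) for $k=2$. For $n\ge2$, we get

$$W_n-W_{n+1}\ge\mathcal Q(\delta_{n-1},\dots,\delta_{n+3}),\qquad W_n=f_{n-1}-h(f_n+f_{n+1}),$$

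where $\mathcal Q$ is a fixed quadratic form that splits over the coordinates.

To find its symbol in coordinate $i$, substitute $y_n=z^n$ and $G_n=-pz^n$. The Hermitian extension of the right side of (13) becomes $q_k(a_i,b_i,\omega)$, while $|\delta_n|^2=4\sin^2t$. By (10), the symbol of $\mathcal Q$ is $\Psi/(2b_i)$. By Lemma 1, it is bounded below by some $c_0>0$.

Parseval's identity now gives $\sum_{n\in\mathbb Z}\mathcal Q\ge c_0\sum_n\|\delta_n\|^2$ for every finitely supported sequence. Apply this to $\delta_1,\dots,\delta_{T+3}$, extended by zeros. The terms with $n\notin[2,T]$ involve only $\delta_1,\dots,\delta_4$ or $\delta_T,\dots,\delta_{T+3}$.

Moreover $W_2\le f_1$. The bound $f_{n+1}-f_n\le\langle G_{n+1},\delta_{n+1}\rangle$ gives $W_{T+1}\ge(1-2h)f_T-C\sum_{j=T}^{T+3}\|\delta_j\|^2$. Summing over $2\le n\le T$ therefore yields

$$(1-2h)f_T+c_0\sum_{n=1}^T\|\delta_n\|^2\le C\mathcal E_1+C\sum_{j=T}^{T+3}\|\delta_j\|^2 .\tag{14}$$

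*Step 2: the case of bounded $\nabla F$.* Each coordinate then satisfies

$$y_{n+1}-(1+\beta-a_i)y_n+\beta y_{n-1}=O(1).$$

If $0<a_i<E$, both characteristic roots lie in the open unit disc, so this coordinate is bounded. If $a_i=0$, the equation reads $\delta_{n+1}=\beta\delta_n+O(1)$. Thus $(\delta_n)$ is bounded.

By (14), $\sum\|\delta_n\|^2<\infty$, so $\delta_n\to0$. Letting $T\to\infty$ in (14) gives $\sum\|\delta_n\|^2\le C\mathcal E_1$. Substituting this back into (14) gives $f_T\le C\mathcal E_1$. These constants do not depend on the bound on $\nabla F$.

*Step 3: general $F$.* Fix $T$ and take $\varrho>\max_{n\le T}\|\nabla F(y_n)\|$. With $F^*$ the Fenchel conjugate, set

$$\tilde F(y)=\sup_{\|g\|\le\varrho}\big(\langle g,y\rangle-F^*(g)\big).$$

Restricting $F^*$ to a ball preserves its strong convexity in the metric $S^{-1}$. So $\tilde F$ and $\frac12\|\cdot\|_S^2-\tilde F$ are convex, and $\|\nabla\tilde F\|\le\varrho$.

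The functions $F$ and $\tilde F$ have the same value and gradient wherever $\|\nabla F\|\le\varrho$, in particular at $0,y_0,\dots,y_T$. They therefore generate the same iterates up to time $T$, and the bounds of Step 2 hold up to that time. Since $T$ is arbitrary and the recursion can be restarted at any index,

$$\sum_{j\ge n}\|\delta_j\|^2+\sup_{j\ge n}f_j\le C\mathcal E_n\qquad(n\ge1).\tag{15}$$

*Step 4: convergence.* The sequence $\tilde y_n=y_n+(\beta/\epsilon)\delta_n$ satisfies $\tilde y_{n+1}=\tilde y_n-G_n/\epsilon$. For any minimizer $y^*$, convexity gives $\langle G_n,y_n-y^*\rangle\ge f_n$, so

$$\|\tilde y_{n+1}-y^*\|^2\le\|\tilde y_n-y^*\|^2-\tfrac2\epsilon f_n+C\big(\|\delta_n\|^2+\|\delta_{n+1}\|^2\big).$$

By (15), it follows that $\sum f_n<\infty$ and that $\|\tilde y_n-y^*\|$ converges. Hence $(y_n)$ is bounded and its cluster points are minimizers. Taking one of them as $y^*$ proves convergence.

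Finally, $\sum\mathcal E_n<\infty$, and (15) gives $\mathcal E_n\le C\mathcal E_j$ for $j\le n$. Thus $n\mathcal E_n\le C\sum_{j\ge n/2}\mathcal E_j\to0$. ∎

### 3.3. The function $\Sigma$ is maximal for $\beta>\beta_2$

**Proposition 2.** *Let $\beta>\beta_2$. Let $\tilde\Sigma\ge\Sigma$ on $[0,E)$, with strict inequality at some point $a_0$. Then Proposition 1 is false with $\tilde\Sigma$ in place of $\Sigma$: there is an example in dimension 8, with $B=I$ and $\gamma=1$, on which (5) has a nonconstant periodic orbit.*

Mixtures of rotations are used as counterexamples in [9, 12]. Here each rotation is attached to its own eigenvalue of $A$. The resulting function is a general convex penalty and is not claimed to have the form (1).

*Proof.* Choose $b_0\in(\Sigma(a_0),\tilde\Sigma(a_0))$. By (11), $\Delta(a,\Sigma(a),u^*(a))=0$ for every $a$. At such a point, $\partial_b\Delta=2u^*(a)-(E-a)<0$. Hence there is $t_0\in(0,\pi/2)\cap\pi\mathbb Q$ with $\Delta(a_0,b_0,2\cos^2t_0)<0$.

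The function $u^*$ is continuous and vanishes near $E$. Furthermore,

$$2-u^*(0)=\chi^*:=\epsilon\Big(1+\sqrt{\tfrac{1+\beta}{2\beta}}\Big),\tag{16}$$

which decreases from $3/2$ to $0$ as $\beta$ goes from $\beta_2$ to $1$. So $u^*$ takes every value near $1/2$.

Take a large multiple $K$ of 3 with $Kt_0\in\pi\mathbb Z$, and put

$$t_1=\tfrac\pi3-\tfrac\pi K,\qquad t_2=\tfrac\pi3,\qquad t_3=\tfrac\pi3+\tfrac\pi K .$$

For $j=1,2,3$, choose $a_j$ with $u^*(a_j)=2\cos^2t_j$, and let $b_j=\Sigma(a_j)$. Write $q_k^j=q_k(a_j,b_j,2t_j)$ for $0\le j\le 3$.

With weights $(\xi_1^2,\xi_2^2,\xi_3^2)=(1/\cos t_1,\,2/\cos t_2,\,1/\cos t_3)$, formula (9) gives

$$\sum_{j=1}^3\xi_j^2q_k^j=-2\epsilon\big[\Lambda(1)-\Lambda(2k+1)\big],\qquad\Lambda(n)=2\cos\tfrac{n\pi}3\,\big(1+\cos\tfrac{n\pi}K\big).$$

For odd $n$, $\cos(n\pi/3)\le1/2$. The sum is therefore negative for $1\le k\le K-2$. For $k=K-1$ it vanishes, while $q^0_{K-1}=q^0_{-1}<0$. A small weight $\xi_0^2>0$ thus gives

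$$\sum_{j=0}^3\xi_j^2q_k^j<0\qquad(1\le k\le K-1).$$

These inequalities persist when $b_1,b_2,b_3$ are decreased slightly, which we now do.

On $\mathbb C^4=\mathbb R^8$, let $A=\operatorname{diag}(a_j)$ and $S=\operatorname{diag}(b_j)$, so that $S\prec\tilde\Sigma(A)$. With $p_j$ the value of $p$ at $\omega=2t_j$, define the $K$-periodic sequences

$$y_n=(\xi_je^{2int_j})_j,\qquad g_n=\big(-(p_j+a_j)\,y_{n,j}\big)_j,\qquad v_n=y_n-S^{-1}g_n .$$

By the first line of (9), $\langle g_n,v_{n+k}-v_n\rangle=\sum_j\xi_j^2q_k^j\le0$ for all $n$ and $k$. Hence $g_n$ is a subgradient at $v_n$ of $U(v)=\max_m\langle g_m,v-v_m\rangle$.

The envelope $F(y)=\min_v\{U(v)+\frac12\|y-v\|_S^2\}$ is convex, $\frac12\|\cdot\|_S^2-F$ is convex, and $\nabla F(y_n)=g_n$. So $(y_n)$ satisfies (5) for $J=\frac12\|\cdot\|_A^2+F$.

Finally, $J$ is invariant under the rotation $\operatorname{diag}(e^{2it_j})$, whose first $K$ powers sum to zero. By convexity, $0$ is a minimizer. ∎

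## 4. GLOBAL CONVERGENCE STUDY FOR THE GY ALGORITHM

We call a problem (1) *admissible* if $\phi$ is convex with $L$-Lipschitz derivative, $B$ is invertible and $J$ has a minimizer.

### 4.1. The extended domain

**Theorem 1.** *Consider an admissible problem, and let*

$$(\theta,\tau)\in(0,2)^2,\qquad 0<\alpha\theta\tau L<\Gamma(\beta).\tag{17}$$

*From every initial pair, the iterates $x^{(n)}$ of (4) converge to a minimizer of $J$, and $J(x^{(n)})-\min J=o(1/n)$. Moreover:*

*(i) For $\theta>0$, $0<\tau<2$ and $|\beta|<1$, condition (17) may be replaced by the following weaker one: every eigenvalue $a$ of $\gamma B^{-1}Q$ satisfies $a<E$ and $\kappa(1-a/\gamma)<\Sigma(a)$.*

*(ii) For $\beta\le\beta_1$, the condition in (i) reads $\gamma(Q+LR)\prec EB$. In this range, the assumptions on $\phi$ may be weakened to: $\phi$ is differentiable, and both $J$ and $\frac L2(\cdot)^2-\phi$ are convex.*

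*Proof.* Apply Proposition 1 with $P=LR$. The identity $B=Q+R/\alpha$ gives $0\preceq A\preceq\gamma I$ and $S=\kappa(I-A/\gamma)$. So (12) is the condition in (i).

Under (17), $|\beta|<1$ and $E-\gamma=(2-\theta)(2-\tau)>0$. For $a\in[0,\gamma]$, (7) then gives

$$\kappa(1-a/\gamma)\le\kappa(1-a/E)<\Sigma(a).$$

For (ii), $\Sigma(a)=E-a$, so (12) reads $A+S\prec EI$. The same inequality results from applying Proposition 1 to the pair $(0,Q+LR)$ in place of $(Q,P)$, and this application needs only the weaker assumptions. ∎

With $\tau=1$, condition (17) is (2), and (ii) contains [3, Th. 1] without strict convexity or coercivity. For $\beta\le\beta_1$, the domain coincides with the known heavy-ball one. The separate treatment of $Q$ becomes essential when $\theta\tau$ exceeds the heavy-ball threshold. It allows $\theta$ and $\tau$ to approach 2 together: then $\theta\tau\to4$, whereas that threshold tends to $0$.

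### 4.2. Sharpness of the domain

Put $\chi=1-\cos\omega=2-u$. By (8),

$$\tfrac12\Delta(0,\kappa,u)=2\beta\chi^2-(\kappa-\epsilon^2)\chi+\kappa\epsilon .\tag{18}$$

For $K\ge2$, let $\chi_K=1-\cos(2\pi/K)$. At $\chi=\chi_K$, expression (18) is nonpositive exactly when $\chi_K>\epsilon$ and

$$\kappa\ge\Gamma_K:=\frac{\chi_K(\epsilon^2+2\beta\chi_K)}{\chi_K-\epsilon}.$$

Let $\Gamma_+=\min\{\Gamma_K:\chi_K>\epsilon\}$. The values $\Gamma_2$ and $\Gamma_3$ are the first two expressions in (3). In particular $\Gamma_+\le3$ for $\beta\ge0$, which is the fact used in Section 1.

**Theorem 2.** *(i) Let $(\theta,\tau)\in(0,2)^2$ and $\kappa\ge\Gamma_+$. There is an admissible problem with $N=M=1$ on which (4) has a nonconstant periodic orbit. If $\kappa>\Gamma_+$, its potential can be taken strongly convex.*

*(ii) We have $\Gamma_+=\Gamma$ for $\beta\le\beta_2$ and along a sequence $\beta\to1$. For all $\beta$,*

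$$\Gamma\le\Gamma_+\le\Gamma\cdot\min\big\{\tfrac{25}{24},\,1+\tfrac23\epsilon\big\},\qquad\Gamma_+\le8\epsilon .$$

*(iii) For any given $M_0$, $D$ and $\lambda$, and parameters as in Theorem 1(ii), the condition $\gamma(Q+LR)\prec EB$ is necessary for convergence with all admissible potentials, data and initial pairs.*

The cycles in (i) are of the kind constructed in [9, 10, 18]. We include the short argument because they must be realized as orbits of (4).

*Proof.* (i) Take $J=\phi$, so that $B=1/\alpha$ and $\bar x^{(n+1)}=l^{(n)}$. Any solution $(x_n)_{n\in\mathbb Z}$ of

$$x_{n+1}-(1+\beta)x_n+\beta x_{n-1}=-(\kappa/L)\,\phi'(x_n)$$

is the orbit of (4) started from $x^{(0)}=x_0$ and $l^{(-1)}=(x_0-(1-\theta)x_{-1})/\theta$. If $\kappa\ge\Gamma_2=E$, take $x_n=(-1)^n$ and $\phi(x)=ELx^2/(2\kappa)$.

Now let $\kappa\ge\Gamma_K$ with $K\ge3$, and put $\omega=2\pi/K$. The number $-\bar p(\kappa+p)$ has real part $\kappa\epsilon u-\Delta(0,\kappa,u)\ge\kappa\epsilon u$ and imaginary part $\kappa\epsilon u\tan(\pi/K)$. Its argument $\vartheta$ thus lies in $(0,\pi/K]$, and $\vartheta<\pi/K$ if $\kappa>\Gamma_K$.

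Choose $\xi\neq0$ so that $-p\xi$ and $(\kappa+p)\xi$ have arguments $(\pi/K-\vartheta)/2$ and $(\pi/K+\vartheta)/2$. Put $x_n=\operatorname{Re}(\xi z^n)$ and $g_n=\operatorname{Re}(-p\xi z^n)$. For $n\not\equiv m\pmod K$, the difference

$$\cos(\psi+n\omega)-\cos(\psi+m\omega)=-2\sin\big(\psi+\tfrac{(n+m)\pi}K\big)\sin\tfrac{(n-m)\pi}K$$

keeps a strict sign as $\psi$ ranges over $(0,\pi/K)$. Hence $g_n-g_m$ and $\kappa(x_n-x_m)-(g_n-g_m)$ never have opposite signs. If $\kappa>\Gamma_K$, both are nonzero.

The values $\phi'(x_n)=Lg_n/\kappa$ can therefore be interpolated linearly with slopes in $[0,L]$, and in $(0,L)$ if $\kappa>\Gamma_K$. Extend $\phi'$ with slope $L/2$ on both sides. This gives the required potential.

(ii) Theorem 1 and (i) give $\Gamma\le\Gamma_+$. For $\beta\le\beta_2$, $\Gamma$ equals $\Gamma_2$ or $\Gamma_3$, so equality holds; also $\Gamma_+\le E\le8\epsilon$.

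Let $\beta>\beta_2$. By (11) and (16), the quadratic (18) has the double root $\chi^*$ when $\kappa=\Gamma$. So $\Gamma_+=\Gamma$ whenever $\chi^*=\chi_K$, and this happens once for each $K\ge4$.

In general, choose $K\ge3$ with $\chi_{K+1}\le\chi^*\le\chi_K$. Put $\rho=\chi_K/\chi_{K+1}$ and $\kappa=\Gamma(1+\rho)^2/(4\rho)$. Since $\kappa>\Gamma$ and $\chi^*>\epsilon$, the roots of (18) satisfy $0<\chi_-<\chi^*<\chi_+$. Furthermore,

$$\frac{(\chi_++\chi_-)^2}{\chi_+\chi_-}=\frac{\kappa(1-\epsilon^2/\kappa)^2}{2\beta\epsilon}\ge\frac{4\kappa}\Gamma=\frac{(1+\rho)^2}\rho ,$$

because the middle expression equals $4$ at $\kappa=\Gamma$. Thus $\chi_+/\chi_-\ge\rho$, and $[\chi_-,\chi_+]$ contains $\chi_K$ or $\chi_{K+1}$. It follows that $\Gamma_+/\Gamma\le(1+\rho)^2/(4\rho)$.

We have $\rho\le(1+1/K)^2$. Checking $K=3$ and $K=4$ directly shows that $\rho\le3/2$ in all cases. These two bounds give $\Gamma_+/\Gamma\le1+1/K^2$ and $\Gamma_+/\Gamma\le25/24$. Next,

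$$\frac9{2K^2}\le\frac8{(K+1)^2}\le\chi_{K+1}\le\chi^*\le3\epsilon,$$

so $1/K^2\le2\epsilon/3$. Finally $\Gamma\le\epsilon(8-6\epsilon)$, whence $\Gamma_+\le\epsilon(8-6\epsilon)(1+2\epsilon/3)\le8\epsilon$.

(iii) If the condition fails, $\gamma B^{-1}(Q+LR)$ has an eigenvector $\xi$ with eigenvalue $\eta\ge E$. The polynomial $z^2-(1+\beta-\eta)z+\beta$ then has real roots $z_1\le-1$ and $|z_2|<1$.

Take $\phi=\frac L2(\cdot)^2$, $m_0=0$, $w=0$, $x^{(0)}=\xi$ and $l^{(-1)}=0$. Then $x^{(1)}=(z_1+z_2-1+\tau)\xi$, which differs from $z_2\xi$ because $\tau<2$. So $x^{(n)}$ has a nonzero component in $z_1^n$ and does not converge. ∎

## 5. ASYMPTOTIC BEHAVIOR

Consider an admissible problem with $\phi$ of class $C^2$ and $H=\nabla^2J(x^*)\succ0$. Then $Q\preceq H\preceq Q+LR$. Let $\mu$ be the smallest eigenvalue of $(Q+LR)^{-1}H$, and assume $\mu<1$.

The local rate $\sigma$ of (5) is the largest modulus of a root of $z^2-(1+\beta-\eta)z+\beta$, as $\eta$ ranges over the eigenvalues of $\gamma B^{-1}H$. For $\tau=1$, this is the rate considered in [3].

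**Proposition 3.** *(i) For $\tau=1$, $\sigma\ge1-2\mu$ throughout the domain (2).*

*(ii) For every $r\in(0,1)$, the parameters*

$$\theta=\tau=1+r,\qquad\alpha=\frac{16r^2(1-r)}{(1+r)^2L}$$

*satisfy (17). They give $\sigma=r$ as soon as $16\mu r^2\ge1-r$. In particular, one can achieve*

$$\sigma=\frac2{1+\sqrt{1+64\mu}}=1-16\mu+O(\mu^2).$$

*(iii) If $(\theta,\tau)\in(0,2)^2$ and $\alpha$ ensure global convergence on all admissible problems, then $\sigma\ge1-16\mu/(1-\mu)$.*

*Proof.* We use $B/\gamma=Q/\gamma+LR/\kappa$.

(i) Here $B/\gamma\succeq(Q+LR)/2$, so the smallest $\eta$ is at most $2\mu$.

(ii) We have $\beta=r^2$ and $\kappa=16r^2(1-r)$. This value lies below each of the three expressions in (3), since

$$\kappa\le4r<2(1+r^2),\qquad\kappa\le\tfrac{64}{27}<\tfrac52<\Gamma_3,$$

$$(1+r)\big(\sqrt{1+r^2}+\sqrt2\,r\big)^2>2\sqrt r\cdot8r^{3/2}=16r^2 .$$

Also $\kappa\le4r\le\gamma$, so $H\preceq B\preceq(\gamma/\kappa)(Q+LR)$. Every $\eta$ therefore lies in $[\kappa\mu,\gamma]$. When $16\mu r^2\ge1-r$, this interval is contained in $[(1-r)^2,(1+r)^2]$, where both roots have modulus $r$.

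(iii) Let $x$ be an eigenvector of $(Q+LR)^{-1}H$ for $\mu$. Since $Q\preceq H$, we have $L\langle Rx,x\rangle\ge(1-\mu)\langle(Q+LR)x,x\rangle$. The smallest $\eta$ thus satisfies

$$\eta\le\kappa\mu/(1-\mu).\tag{19}$$

Assume $\sigma<1$. The roots associated with this $\eta$ satisfy $(1-z_1)(1-z_2)=\eta$ and $z_1z_2=\beta$.

If $\beta\ge0$, then $\eta\ge(1-\sigma)(1-\sqrt\beta)$, while Theorem 2 gives $\kappa\le8(1-\beta)\le16(1-\sqrt\beta)$. If $\beta<0$, one root is negative, so $\eta\ge1-\sigma$, while $\kappa<2$. In both cases (19) gives the claim. ∎

The global guarantee in (ii) holds for every $r$, so a wrong estimate of $\mu$ affects only the speed. That the gain is a constant factor agrees with the non-acceleration of the heavy-ball method [9, 19]. Nesterov's extrapolation [17], which is a different iteration, has a better order in $\mu$.

Inequality (19) also addresses the closing question of [3], namely whether the fastest pair for $\tau=1$ always lies on the hyperbola $\alpha\theta L=2$. The pair $\theta=2/(1+\mu)$, $\alpha=1/L$ gives $\sigma\le(1-\mu)/(1+\mu)$. By (19), any pair that is at least as fast satisfies $\alpha\theta L\ge2(1-\mu)/(1+\mu)$. A fastest pair in (2) is therefore close to the hyperbola when $\mu$ is small.

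It need not lie on it. With $M_0=0$, $D=I_2$, and curvatures $L$ and $\mu L$ at the solution, $\sigma=\max\{|1-\kappa|,|1-\kappa\mu|\}$. This is smallest at $\kappa=2/(1+\mu)<2$.

The exact threshold for criteria (1) remains open for those $\beta>\beta_2$ at which $\Gamma<\Gamma_+$. It lies between these two bounds.
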